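# Accelerating Doubly Stochastic Algorithms for Convex Optimization by Orienting the Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic algorithms save work by sampling either the components of a finite sum or the blocks of its variable. We study how much can be gained by sampling both. We consider sums of convex, block-smooth components with a separable $\mu$-strongly convex regularizer, and we count queries for one block gradient of one component. Let $m$ be the number of component–block pairs in the sparsity pattern, $\Lambda$ the sum of their smoothness constants, and $\Phi$ the sum of their core numbers in the bipartite graph of the pattern.

We give a serial algorithm that reaches relative accuracy $\epsilon$ in squared distance with $O((m+\sqrt{\Phi\Lambda/\mu})\log(1/\epsilon))$ queries in expectation. On some patterns this improves the bounds of both accelerated coordinate descent and accelerated variance reduction by a factor of order $\sqrt m$. We then prove that on every pattern, every randomized algorithm needs $\Omega(m+\sqrt{\Phi\Lambda/\mu}\,\log(1/\epsilon)/\log^3(2m))$ queries, in the worst case over constants with sum $\Lambda$ and over block dimensions. For dense patterns the factor $\log^3(2m)$ is not needed, and the bound shows that the savings of the two kinds of sampling cannot be multiplied.

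## 1 Introduction

Problems in machine learning are often large in two ways at once: they have many samples and many features. A common formulation is

$$
\min_x\ F(x)=\sum_{i=1}^n f_i(x)+\sum_{j=1}^d h_j(x_j), \tag{1}
$$

where $x_1,\dots,x_d$ are the blocks of $x$, and the usual factor $1/n$ is absorbed into $f_i$. The block gradients $\nabla_jf_i(x)$ form an $n\times d$ array. Accelerated Gradient Descent (AGD) (Nesterov, 1983) evaluates the whole array at each iteration. Stochastic algorithms evaluate only a part of it.

One family samples a *column*. Its accelerated members include APPROX (Fercoq and Richtárik, 2015), APCG (Lin et al., 2014), and methods with non-uniform sampling (Allen-Zhu et al., 2016; Hanzely and Richtárik, 2018). Another family samples a *row* and uses Variance Reduction (VR). Its accelerated members include Katyusha (Allen-Zhu, 2017) and the methods of Lan and Zhou (2018), Zhou et al. (2019) and Jin et al. (2022). Lower bounds are known for each family separately (Woodworth and Srebro, 2016; Lan and Zhou, 2018; Hannah et al., 2018).

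Fang, Huang and Lin (2018) carry both families to the asynchronous setting by momentum compensation, with sparse data as a main application. They obtain two separate algorithms, AASCD and AASVRG. They also point out that the method of Meng et al. (2016), which mixes momentum, VR and coordinate sampling, gains nothing in rate. This raises the question that we study: *what is the best rate when both kinds of sampling are allowed, and how does it depend on the sparsity of the data?*

Several doubly stochastic algorithms exist (Zhao et al., 2014; Shen et al., 2017; Konečný et al., 2017), including some for bilinear problems (Xiao et al., 2019; Carmon et al., 2020b). The closest to our setting is S2CD (Konečný et al., 2017), which has one smoothness constant $L_{ij}$ per entry of the array but is not accelerated. Csiba and Richtárik (2018) study which of row sampling and column sampling suits a given dataset. We know of no earlier result that determines the best possible rate.

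The answer is expressed through the bipartite graph whose edges are the $m$ pairs $(i,j)$ such that $f_i$ depends on $x_j$. The *core number* of an edge is the largest $k$ for which the edge lies in a subgraph of minimum degree at least $k$ (Seidman, 1983). Let $\Phi$ be the sum of the core numbers, and let $\Lambda=\sum_{ij}L_{ij}$. If $d_i$ and $n_j$ denote the row and column degrees, then

$$
m\le\Phi\le\min\Big\{\sum_i d_i^2,\ \sum_j n_j^2,\ m^{3/2}\Big\}. \tag{2}
$$

Table 1 compares the rates.

**Table 1.** Block gradient queries when the regularizer is $\mu$-strongly convex, with factors $\log(1/\epsilon)$ omitted. Here $L_i=\sum_jL_{ij}$ and $C_j=\sum_iL_{ij}$. Accelerated VR is charged only $1+\sqrt{L_i/\mu}$ gradients of $f_i$.

| Sampling | Algorithm | Queries | Worst case for given $\Lambda$ |
|---|---|---|---|
| none | AGD | $m+m\sqrt{\Lambda/\mu}$ | $m+m\sqrt{\Lambda/\mu}$ |
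| columns | accelerated coordinate descent | $m+\sum_jn_j\sqrt{C_j/\mu}$ | $m+\sqrt{(\sum_jn_j^2)\Lambda/\mu}$ |
| rows | accelerated VR | $m+\sum_id_i\sqrt{L_i/\mu}$ | $m+\sqrt{(\sum_id_i^2)\Lambda/\mu}$ |
| both | S2CD | $m+\sum_id_iL_i/\mu$ | $m+(\max_id_i)\Lambda/\mu$ |
| both | AODG (this paper) | Theorem 1 | $m+\sqrt{\Phi\Lambda/\mu}$ |
| any | lower bound for high-dimensional blocks (this paper) | Theorem 2 | $m+\sqrt{\Phi\Lambda/\mu}/\log^3(2m)$ |

There are two obstacles.

- A pattern may contain both long rows and long columns. Then neither family is efficient, and different parts of one gradient must be refreshed at very different frequencies without damaging the momentum.
- The usual hard instances are independent chains. Placing one chain on each pair gives only $\sqrt{m\Lambda/\mu}$. A harder instance must share each link among many pairs, and still force the algorithm to query most of them.

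We handle the first by *orienting* the pattern: each pair is assigned to its row or to its column. We handle the second by replacing the chain with a tree of random walks. Our contributions are as follows.

1. We propose the Accelerated Oriented Doubly stochastic Gradient method (AODG) for convex, block-smooth components and a separable regularizer. The row and column rates in Table 1 correspond to its two trivial orientations. A greedy orientation gives the rate with $\Phi$, which can be better than both by a factor of order $\sqrt m$.
2. We prove a lower bound for all randomized algorithms on every pattern. It is a worst-case bound over constants with a given sum and over block dimensions. When $\Phi\Lambda\ge m^2\mu$, it matches AODG up to $O(\log^3(2m))$. We also obtain bounds without strong convexity, whose leading terms match up to logarithms.
3. For dense patterns with equal constants and high-dimensional blocks, we remove the logarithmic loss. On ill-conditioned problems of this kind, no algorithm improves on the better of row sampling and column sampling by more than a constant factor in the worst case.

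We analyze AODG without delays. The lower bounds also cover parallel and asynchronous algorithms, since a delay only withholds an answer for some time.

## 2 Preliminaries and Notations

A *pattern* is a set $E\subseteq\{1,\dots,n\}\times\{1,\dots,d\}$ of $m$ pairs that meets every row and every column. We regard it as a bipartite graph. Each block lies in a finite-dimensional Euclidean space, and $U_j$ embeds block $j$ into the whole space. We write $f=\sum_if_i$ and $h=\sum_jh_j$.

**Assumption 1.** Each $f_i$ is convex and differentiable, and depends only on the blocks $j$ with $(i,j)\in E$. There are constants $L_{ij}\ge0$, with sum $\Lambda>0$, such that for all $x$, $v$ and $(i,j)\in E$,

$$
f_i(x+U_jv)\le f_i(x)+\langle\nabla_jf_i(x),v\rangle+\frac{L_{ij}}2\|v\|^2. \tag{3}
$$

Each $h_j$ is proper, closed and convex, and $F$ has a minimizer $x^*$.

A *query* $(i,j,x)$ returns $\nabla_jf_i(x)$. In the lower bounds it also returns $f_i(x)$. The algorithm knows $E$, the constants $L_{ij}$ and $h$. It starts from $x^0\in\operatorname{dom}h$, and we put $\Delta_0=F(x^0)-F(x^*)$.

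In the strongly convex (SC) case, $h$ is $\mu$-strongly convex. We then call $\hat x$ an *$\epsilon$-solution* if

$$
\mu\|\hat x-x^*\|^2\le\epsilon\Delta_0 .
$$

Any point with $F(\hat x)-F(x^*)\le\epsilon\Delta_0/2$ is an $\epsilon$-solution, so lower bounds for this notion apply to function values too. NC denotes the case in which strong convexity is not assumed.

The *$k$-core* is the largest subgraph of minimum degree at least $k$. Let $m_k$ be its number of edges, and let the *degeneracy* $k^*$ be the largest $k$ with $m_k>0$. Then

$$
\Phi=\sum_{k\ge1}m_k\le k^*m .
$$

The core number of $(i,j)$ lies between $1$ and $\min(d_i,n_j)$, and a nonempty $k$-core has at least $k^2$ edges. These facts give (2).

The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

## 3 AODG

### 3.1 Orientation

An *orientation* is a partition $E=E_R\cup E_C$. A pair in $E_R$ is owned by its row, and a pair in $E_C$ by its column. Row $i$ owns $o_i$ pairs and column $j$ owns $o'_j$ pairs. Set

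$$
R_i=\sum_{j:(i,j)\in E_R}L_{ij},\qquad C_j=\sum_{i:(i,j)\in E}L_{ij}.
$$

AODG takes accelerated block coordinate steps. When it visits column $j$, it evaluates the pairs that this column owns. It estimates the remaining pairs of the column by VR, from snapshots kept by their rows. Thus a row contributes variance only through the pairs it owns, however long it is.

Each row has its own snapshot and its own extrapolation point, so that it can be refreshed at its own frequency. The parameters are

$$
r_j=2+\sqrt{C_j/\mu},\qquad s_i=2+\sqrt{R_i/\mu},\qquad \theta=\frac1{\sum_jr_j},
$$

$$
\omega_i=\frac{\theta s_i}2,\qquad \pi_{ij}=\min\Big\{1,\frac{2s_i}{r_j}\Big\}.
$$

Since $\sqrt{R_i}\le\sum_j\sqrt{C_j}$, we have $s_i\le1/\theta$. Hence $\omega_i\le1/2$, and also $\theta\le1/2$.

---

**Algorithm 1: AODG**

**Input** an orientation and $x^0$. Set $z=x^{(i)}=\tilde x^{(i)}=x^0$ for all $i$. Store $\nabla_jf_i(\tilde x^{(i)})$ for $(i,j)\in E_R$.

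**Repeat** $K$ times:

1. For all $i$, let $y^{(i)}=\theta z+\omega_i\tilde x^{(i)}+(1-\theta-\omega_i)x^{(i)}$.
2. Draw a column $j$ with probability $\theta r_j$. For each $(i,j)\in E_R$, draw an independent $\chi_{ij}\in\{0,1\}$ with mean $\pi_{ij}$.
3. Compute
$$
G_j=\sum_{i:(i,j)\in E_C}\nabla_jf_i(y^{(i)})+\sum_{i:(i,j)\in E_R}\Big[\nabla_jf_i(\tilde x^{(i)})+\frac{\chi_{ij}}{\pi_{ij}}\big(\nabla_jf_i(y^{(i)})-\nabla_jf_i(\tilde x^{(i)})\big)\Big].
$$
4. Let $\delta_j=\arg\min_\delta\ h_j(z_j+\delta)+\langle G_j,\delta\rangle+\mu r_j\|\delta\|^2$.
5. For each $i$, independently with probability $2\omega_i$, set $\tilde x^{(i)}\leftarrow x^{(i)}$ and recompute its $o_i$ stored gradients.
6. Set $z\leftarrow z+U_j\delta_j$, and $x^{(i)}\leftarrow y^{(i)}+U_j\delta_j/r_j$ for all $i$.

**Output** $z^K$, the final value of $z$.

---

The coordinate step follows APPROX and APCG, with the square-root sampling of Allen-Zhu et al. (2016). The pull toward a snapshot is the negative momentum of Katyusha. Separate points for separate components appear in Lan and Zhou (2018) and Zhou et al. (2019), and random refreshes appear in Kovalev et al. (2020). What we add is the orientation and the probabilities $\pi_{ij}$, which let the row and column mechanisms share one Lyapunov function.

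We choose the orientation by the *peeling* procedure of Matula and Beck (1983). Repeatedly remove a vertex of minimum degree, and let it own its remaining edges. If a vertex receives $o$ edges, the graph at that moment has minimum degree $o$. Those edges therefore have core number at least $o$, and

$$
\sum_io_i^2+\sum_j(o'_j)^2\le\Phi,\qquad \max_i o_i\le k^*. \tag{4}
$$

Charging an edge to its lighter endpoint is a classical device in subgraph listing (Chiba and Nishizeki, 1985).

### 3.2 Convergence Results

Proofs are deferred to Section 6.

**Theorem 1.** Under Assumption 1, let $h$ be $\mu$-strongly convex. For every orientation, Algorithm 1 satisfies

$$
\mu\,\mathbb E\|z^K-x^*\|^2\le3\,(1-\theta/2)^K\Delta_0 .
$$

Initialization takes at most $m$ queries. Each iteration takes at most $3\theta W$ queries in expectation, where

$$
W=2m+\sum_io_i\sqrt{R_i/\mu}+\sum_jo'_j\sqrt{C_j/\mu}.
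$$

**Corollary 1.** Under Assumption 1, the peeling orientation gives the following expected query counts.

- **SC.** For $\epsilon\le1/2$, we obtain $\mu\,\mathbb E\|z^K-x^*\|^2\le\epsilon\Delta_0$ with
$$
O\Big(\big(m+\sqrt{\Phi\Lambda/\mu}\big)\log\frac1\epsilon\Big)
$$
queries. With one final proximal gradient step, we obtain $\mathbb EF(\hat x)-F(x^*)\le\epsilon\Delta_0$ when the logarithm is replaced by $\log((1+\Lambda/\mu)/\epsilon)$.
- **NC.** Suppose that $D\ge\|x^0-x^*\|$ and $\bar\Delta\ge\Delta_0$ are given. Applying the method to a regularized problem gives $\mathbb EF(\hat x)-F(x^*)\le\epsilon$ with
$$
O\Big(\big(m+D\sqrt{\Phi\Lambda/\epsilon}\big)\log\big(2+\Lambda D^2\bar\Delta/\epsilon^2\big)\Big)
$$
queries.

### 3.3 AODG in Implementation

Lines 1 and 6 need no queries, but as written they touch every row. For linear models they can be carried out lazily. The skipped momentum steps are summed in closed form, as in the changes of variables of Fercoq and Richtárik (2015) and Fang et al. (2018).

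**Proposition 1.** In the setting of Theorem 1, suppose that the blocks are scalars and $f_i(x)=\phi_i(\langle A_i,x\rangle)$, where $A$ has pattern $E$. After each $s_i$ is increased by a factor of at most two, the SC guarantees of Corollary 1 can be attained with an expected number of operations at most

$$
O\big(k^*+\log(2m+\Lambda/\mu)\big)
$$

times the stated query bounds. Evaluating $\phi_i'$, a scalar proximal map or a power counts as one operation, as does drawing a uniform or geometric random variable.

## 4 Lower Bounds

We now show that $\Phi$ is the right quantity up to logarithms. In this section $x^0=0$. An algorithm may be randomized and adaptive, and its queries need not be bounded or lie in any span. The hard instances use blocks of very large finite dimension, which depends on the query budget.

### 4.1 Expanding Patterns

Consider a nonempty subgraph $E'\subseteq E$, with degrees measured inside $E'$. We say that it has *gap* $\gamma\in(0,1]$ if, in each connected component, all singular values but the largest of the matrix

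$$
\big(\mathbf 1_{(i,j)\in E'}/\sqrt{d_in_j}\big)_{ij}
$$

are at most $1-\gamma$. A complete bipartite graph has gap $1$.

**Theorem 2.** Let $E'\subseteq E$ have $m'$ edges, minimum degree at least $k'>0$, and gap $\gamma$. Let $L,\mu>0$ and $Q\ge m'/2$. For every algorithm that makes at most $Q$ queries, there is an instance satisfying Assumption 1 with the following properties.

- The regularizer is $h=\frac\mu2\|x\|^2$. The constants are $L_{ij}=L$ on $E'$ and $L_{ij}=0$ elsewhere.
- We have $0<\Delta_0\le\mu\|x^*\|^2$.
- With probability at least $0.9$, the output satisfies

$$
\|\hat x-x^*\|^2\ge\frac13\exp\Big(-C\,\frac{\log(e/\gamma)}{\gamma}\cdot\frac Q{m'}\sqrt{\frac{\mu}{k'L}}\Big)\|x^*\|^2. \tag{5}
$$

The instance has one hidden direction for each walk on $E'$. Branching makes it behave like a chain with smoothness of order $k'L$, although each pair has constant $L$. A direction can be found only if its walk is a subsequence of the list of queried pairs.

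### 4.2 General Patterns

Every core contains a large subgraph with an inverse polylogarithmic gap. This gives a bound for all patterns.

**Theorem 3.** Fix any pattern $E$ and any $\Lambda>0$. Consider the instances that satisfy Assumption 1 with this pattern, with constants summing to $\Lambda$, and with arbitrary block dimensions.

- **SC.** Let $\mu>0$ and $\epsilon\le1/10$. Suppose that an algorithm makes at most $Q$ queries, and finds an $\epsilon$-solution with probability at least $1/2$ on every such instance with $h=\frac\mu2\|x\|^2$. Then
$$
Q\ge c\Big(m+\sqrt{\frac{\Phi\Lambda}\mu}\cdot\frac{\log(1/\epsilon)}{\log^3(2m)}\Big).
$$
- **NC.** For every $Q\ge m$ and every algorithm that makes at most $Q$ queries, there is such an instance with $x^*\ne0$ on which, with probability at least $0.9$,
$$
F(\hat x)-F(x^*)\ge\frac{c\,\Phi\Lambda\|x^*\|^2}{Q^2\log^6(2m)}.
$$

Markov's inequality turns Corollary 1 into a guarantee with a fixed budget and success probability $1/2$, so the two results are directly comparable. They concern the worst distribution of a given total $\Lambda$ over the pairs. We do not claim that AODG is optimal for every prescribed matrix $(L_{ij})$.

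## 5 Applications

### 5.1 Sparse Datasets

Consider Empirical Risk Minimization,

$$
\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell_i(\langle A_i,x\rangle)+h(x),
$$

with convex $1$-smooth losses and a separable $\mu$-strongly convex $h$. Ridge regression, regularized logistic regression and the elastic net have this form. Here $m=\operatorname{nnz}(A)$ and $L_{ij}=A_{ij}^2/n$. Corollary 1 gives

$$
O\Big(\Big(m+\|A\|_F\sqrt{\frac{k^*m}{n\mu}}\Big)\log\frac1\epsilon\Big)
$$

queries. The analogous bounds for row and column sampling contain the length of the longest row or column in place of $k^*$.

When $k^*$ is bounded, Proposition 1 makes this a running time up to one logarithm, even if some rows and columns are completely dense. Our lower bounds concern the query model and do not restrict algorithms that read $A$ directly.

For a concrete separation, take $n=d\ge2$, and let $E$ consist of the first row, the first column and the diagonal. Then $m=3n-2$ and $\Phi=2m$. If $L_{ij}=L\ge\mu$ on $E$, the row and column bounds in Table 1 are both of order $m^{3/2}\sqrt{L/\mu}$. The bound for AODG is of order $m\sqrt{L/\mu}$.

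### 5.2 Dense Datasets

Let $f$ be the average of $n$ convex functions, each with block constant $L_c$ in all $d$ blocks, and put $\kappa=L_c/\mu$. The leading term for AGD is $nd\sqrt{d\kappa}$. Column sampling saves a factor $\sqrt d$, and row sampling saves a factor $\sqrt n$. One might hope to save both and reach $d\sqrt{n\kappa}$. This is impossible.

**Corollary 2.** For this class, with arbitrary block dimensions, suppose that $\min(n,d)\,\kappa\ge n$ and $\epsilon\le1/10$. The number of queries needed to find an $\epsilon$-solution with probability at least $1/2$ is

$$
\Theta\Big(d\sqrt{n\min(n,d)\,\kappa}\ \log\frac1\epsilon\Big).
$$

## 6 Supplementary Materials

Section 6.1 treats AODG and Section 6.2 its implementation. Section 6.3 proves Theorem 2. Section 6.4 proves Theorem 3 and Corollary 2.

### 6.1 AODG

For a convex differentiable $\psi$, write $B_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. We use the following standard fact.

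**Lemma 1.** If $\psi$ satisfies (3) in block $j$ with constant $L$, then

$$
\|\nabla_j\psi(u)-\nabla_j\psi(v)\|^2\le2L\,B_\psi(u,v).
$$

*Proof.* The function $B_\psi(\cdot,v)$ is nonnegative and satisfies (3). Let $g$ be its block gradient at $u$. Evaluating it at $u-tU_jg$ gives

$$
0\le B_\psi(u,v)-t\|g\|^2+\tfrac12Lt^2\|g\|^2 .
$$

Take $t=1/L$, or let $t\to\infty$ if $L=0$. ∎

We study one iteration. Expectations are conditional on its starting state, and a superscript $+$ marks the state after it. For every $j$, let $G_j$ and $\delta_j$ be the random values that would be computed if column $j$ were drawn. Put

$$
g_j=\mathbb EG_j=\sum_i\nabla_jf_i(y^{(i)}),\qquad V_j=\mathbb E\|G_j-g_j\|^2,
$$

$$
Z=\mu\sum_j\Big(1+\frac1{r_j}\Big)\|z_j-x_j^*\|^2 .
$$

**Outline of the Proof:**

Step 1: We reduce to the case in which $x^*$ minimizes every $f_i$ and every $h_j$, with minimum value zero.

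Step 2: Block smoothness gives

$$
\mathbb E\sum_if_i(x^{(i)+})\le\sum_if_i(y^{(i)})+\theta\sum_j\mathbb E\Big[\langle g_j,\delta_j\rangle+\frac{\mu r_j}2\|\delta_j\|^2\Big]. \tag{6}
$$

Step 3: Adding the change in $Z$ gives

$$
\begin{aligned}
\mathbb E\Big[\sum_if_i(x^{(i)+})+Z^+\Big]\le{}&\sum_i\big[f_i(y^{(i)})+\theta\langle\nabla f_i(y^{(i)}),x^*-z\rangle\big]\\
&+\Big(1-\frac\theta2\Big)Z+\theta\sum_j\frac{V_j}{2\mu r_j}.
\end{aligned} \tag{7}
$$

Step 4: The snapshots absorb the variance, so the right side of (7) is at most

$$
\sum_i\big[(1-\theta-\omega_i)f_i(x^{(i)})+\omega_if_i(\tilde x^{(i)})\big]+\Big(1-\frac\theta2\Big)Z. \tag{8}
$$

Step 5: We form a Lyapunov function and count the queries, which proves Theorem 1.

**Proof of step 1.** Replace $f_i$ by $B_{f_i}(\cdot,x^*)$. Replace $h_j$ by

$$
h_j(\cdot)-h_j(x_j^*)+\langle\nabla_jf(x^*),\,\cdot-x_j^*\rangle .
$$

This subtracts $\nabla_jf(x^*)$ from $G_j$ and adds the corresponding linear term to $h_j$. Hence line 4 and all iterates are unchanged.

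Since $-\nabla f(x^*)\in\partial h(x^*)$, the new functions have the stated property. Their sum is $F-F(x^*)$, and the new $h$ satisfies $h(x)\ge\frac\mu2\|x-x^*\|^2$.

**Proof of step 2.** If column $j$ is drawn, summing (3) over $i$ gives

$$
\sum_if_i(x^{(i)+})\le\sum_if_i(y^{(i)})+\frac{\langle g_j,\delta_j\rangle}{r_j}+\frac{C_j}{2r_j^2}\|\delta_j\|^2 .
$$

Use $C_j\le\mu r_j^2$ and average with the probabilities $\theta r_j$.

**Proof of step 3.** Let $D_j=\|z_j-x_j^*\|^2$ and $D_j'=\|z_j+\delta_j-x_j^*\|^2$. By line 4,

$$
-G_j-2\mu r_j\delta_j\in\partial h_j(z_j+\delta_j).
$$

Also $0\in\partial h_j(x_j^*)$. Strong monotonicity of $\partial h_j$ gives

$$
\langle G_j,z_j+\delta_j-x_j^*\rangle\le\mu r_j\big(D_j-D_j'-\|\delta_j\|^2\big)-\mu D_j'.
$$

Young's inequality gives

$$
\langle g_j-G_j,\delta_j\rangle\le\frac{\|G_j-g_j\|^2}{2\mu r_j}+\frac{\mu r_j}2\|\delta_j\|^2 .
$$

Adding these and using $\mathbb EG_j=g_j$, we obtain

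$$
\mathbb E\Big[\langle g_j,\delta_j\rangle+\frac{\mu r_j}2\|\delta_j\|^2\Big]\le\langle g_j,x_j^*-z_j\rangle+\frac{V_j}{2\mu r_j}+\mu r_jD_j-\mu(r_j+1)\mathbb ED_j'.
$$

On the other hand,

$$
\mathbb EZ^+-Z=\theta\mu\sum_j(r_j+1)(\mathbb ED_j'-D_j).
$$

Insert the first bound into (6) and add this identity. The distance terms sum to $-\theta\mu\sum_jD_j$. This is at most $-\theta Z/2$ because $r_j\ge2$, which proves (7).

**Proof of step 4.** Let $B_i=B_{f_i}(\tilde x^{(i)},y^{(i)})$. Line 1 gives

$$
\theta(x^*-z)=\theta(x^*-y^{(i)})+\omega_i(\tilde x^{(i)}-y^{(i)})+(1-\theta-\omega_i)(x^{(i)}-y^{(i)}).
$$

By convexity and $f_i(x^*)=0$,

$$
f_i(y^{(i)})+\theta\langle\nabla f_i(y^{(i)}),x^*-z\rangle\le(1-\theta-\omega_i)f_i(x^{(i)})+\omega_if_i(\tilde x^{(i)})-\omega_iB_i. \tag{9}
$$

Only row-owned pairs with $\pi_{ij}<1$ contribute to $V_j$. For these pairs $\pi_{ij}=2s_i/r_j$. Independence and Lemma 1 give

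$$
V_j\le\sum_{i:(i,j)\in E_R}\frac{r_j}{2s_i}\cdot2L_{ij}B_i .
$$

Since $R_i\le\mu s_i^2$, it follows that

$$
\theta\sum_j\frac{V_j}{2\mu r_j}\le\sum_i\frac{\theta R_i}{2\mu s_i}B_i\le\sum_i\omega_iB_i .
$$

Together with (9), this proves (8).

**Proof of step 5.** Let $a_i=\frac12+\frac1{2s_i}\le1$, so that $2\omega_ia_i=\omega_i+\theta/2$. Define

$$
\Psi=\sum_i\big[f_i(x^{(i)})+a_if_i(\tilde x^{(i)})\big]+Z .
$$

Line 5 gives

$$
a_i\,\mathbb Ef_i(\tilde x^{(i)+})=\Big(a_i-\omega_i-\frac\theta2\Big)f_i(\tilde x^{(i)})+\Big(\omega_i+\frac\theta2\Big)f_i(x^{(i)}).
$$

Add this to (8). The coefficient of $f_i(x^{(i)})$ becomes $1-\theta/2$. The coefficient of $f_i(\tilde x^{(i)})$ becomes $a_i-\theta/2\le(1-\theta/2)a_i$. Since $f_i\ge0$, we conclude that

$$
\mathbb E\Psi^+\le(1-\theta/2)\Psi .
$$

We always have $\Psi\ge\mu\|z-x^*\|^2$. Initially,

$$
\Psi\le2f(x^0)+\tfrac32\mu\|x^0-x^*\|^2\le3\Delta_0
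$$

by step 1. This proves the convergence bound.

In one iteration, a column-owned pair is queried with probability $\theta r_j$. A row-owned pair is queried in line 3 with probability $\theta r_j\pi_{ij}\le2\theta s_i$, and in line 5 with probability $\theta s_i$. The sum of these probabilities is at most $3\theta W$. ∎

**Proof of Corollary 1.** We have $\sum_iR_i+\sum_jC_j\le2\Lambda$. By (4) and the Cauchy–Schwarz inequality,

$$
W\le2m+\sqrt{2\Phi\Lambda/\mu}.
$$

Taking $K=\lceil(2/\theta)\log(3/\epsilon)\rceil$ proves the distance bound.

Next apply Lemma 1 to $f$ in each block, sum over blocks, and symmetrize in $u,v$. This gives

$$
\|\nabla f(u)-\nabla f(v)\|^2\le\Lambda\langle\nabla f(u)-\nabla f(v),u-v\rangle,
$$

so $\nabla f$ is $\Lambda$-Lipschitz. One proximal gradient step from $z^K$ with step size $1/\Lambda$ costs $m$ queries. Its result $\hat x$ satisfies

$$
F(\hat x)-F(x^*)\le\frac\Lambda2\|z^K-x^*\|^2
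$$

(Beck and Teboulle, 2009, Theorem 3.1). This proves the SC bound on function values.

For NC, add $\frac\mu2\|x-x^0\|^2$ to $h$, with $\mu=\epsilon/D^2$. The optimal value increases by at most $\epsilon/2$, and the initial gap does not increase. Solve the new problem to accuracy $\epsilon/2$ in function value. ∎

### 6.2 Sparse Update

We prove Proposition 1. The convergence proof uses only

$$
\max\{2,\sqrt{R_i/\mu}\}\le s_i\le1/\theta .
$$

We may therefore round each $s_i$ up to the form $2^{-a}/\theta$ with an integer $a\ge0$. This at most doubles the query bound. Since

$$
1/\theta\le2m+\sqrt{m\Lambda/\mu},
$$

the parameters $\omega_i$ now take $J=O(\log(2m+\Lambda/\mu))$ distinct values.

For each such value $\omega$, define a vector $X^\omega$, initially zero, by

$$
X^\omega\leftarrow(1-\theta-\omega)X^\omega+\theta z+U_j\delta_j/r_j .
$$

Then $v^{(i)}=x^{(i)}-X^{\omega_i}$ obeys

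$$
v^{(i)}\leftarrow(1-\theta-\omega_i)v^{(i)}+\omega_i\tilde x^{(i)} .
$$

In both recursions, $z$ and $\tilde x^{(i)}$ have their values from the start of the iteration.

We store the following scalars, with time stamps.

- Column $j$ stores $z_j$, the $J$ values $X_j^\omega$, and the sum of its stored snapshot gradients.
- Row $i$ stores $\langle A_i,v^{(i)}\rangle$ and $\langle A_i,\tilde x^{(i)}\rangle$.
- Row $i$ also stores the sums of $A_{ij}z_j$ and of $A_{ij}X_j^{\omega_i}$ over its column-owned pairs.

Between the events that touch it, each scalar follows an affine recursion with constant coefficients. A geometric sum brings it up to date in $O(1)$ operations.

Drawing column $j$ requires $O(J+o_j')$ updates, and its $o'_j$ pairs are queried in that iteration anyway. To compute $\langle A_i,y^{(i)}\rangle$ or to refresh row $i$, we visit only its $o_i\le k^*$ row-owned pairs. This costs $O(1+k^*)$.

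The coins in lines 2 and 5 fall into $J$ groups with equal probabilities. Geometric skips generate them in $O(J)$ operations plus $O(1)$ per success. The column is drawn by binary search in $O(\log(2m))$ operations.

Finally, since $\Phi\ge m$, the number of iterations is within a constant factor of the query bound. So is the expected number of refreshes of rows with $o_i=0$, which have $s_i\le4$. ∎

### 6.3 Lower Bound on Expanding Patterns

The quadratic below lifts the chain of Nesterov (2004) to a tree. We hide its coordinates by random directions and flat regions, following Woodworth and Srebro (2016) and Carmon et al. (2020a). Step 2 uses the expander walk argument that goes back to Ajtai et al. (1987).

All degrees in this section refer to $E'$. Define a random walk on the edges of $E'$ as follows. The first edge is uniform. From $(i,j)$, choose a uniform neighbor $i'$ of $j$, then a uniform neighbor $j'$ of $i'$, and move to $(i',j')$.

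A *word* $w=(e_1,\dots,e_t)$ is a possible trajectory. We write $|w|=t$ for its length, $p(w)$ for its probability, and $j(w)$ for the column of its last edge. Subsequences need not be contiguous.

**Outline of the Proof:**

Step 1: We build a quadratic with one variable per word. Its minimizer is $\xi_w^*=\sqrt{p(w)}\,u_{|w|}$, where $u$ decays slowly.

Step 2: We show that there is

$$
t_0\le C\gamma^{-1}\log(e/\gamma)\,Q/m'
$$

such that, for every list of at most $Q$ pairs, a walk of length $t_0$ fails to be a subsequence of the list with probability at least $9/16$.

Step 3: We perturb the quadratic and embed it along random directions, preserving Assumption 1.

Step 4: We show that the output is nearly orthogonal to every direction whose word is not a subsequence of the queried pairs.

Step 5: We combine these facts to obtain Theorem 2.

**Proof of step 1.** Fix a depth $T$ and put $\lambda=k'L/5$. For every word with $1\le|w|\le T$, introduce a scalar $\xi_w$ and assign it to block $j(w)$.

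For $|w|<T$ and $(i,j(w))\in E'$, define the *link*

$$
a_{w,i}(\xi)=\frac{\xi_w}{\sqrt{n_{j(w)}}}-\frac1{\sqrt{d_i}}\sum_{j:(i,j)\in E'}\xi_{w\cdot(i,j)},
$$

where the dot denotes concatenation. Set

$$
\varphi_i(\xi)=\frac\lambda2\sum_wa_{w,i}(\xi)^2-\frac1{\sqrt{m'}}\sum_{j:(i,j)\in E'}\xi_{(i,j)} .
$$

This function depends only on blocks adjacent to $i$ in $E'$.

Suppose that $v$ is supported on one such block $j$. The vector $(a_{w,i}(v))_w$ is the difference of two vectors, with norms at most $\|v\|/\sqrt{n_j}$ and $\|v\|/\sqrt{d_i}$. Hence

$$
\lambda\sum_wa_{w,i}(v)^2\le\frac{4\lambda}{k'}\|v\|^2=\frac45L\|v\|^2. \tag{10}
$$

We now minimize $H(\xi)=\sum_i\varphi_i(\xi)+\frac\mu2\|\xi\|^2$. Substitute $\xi_w=\sqrt{p(w)}\,u_{|w|}$. Since $p(w\cdot(i,j))=p(w)/(n_{j(w)}d_i)$, for $|w|=t$ we get

$$
a_{w,i}(\xi)=\sqrt{p(w)/n_{j(w)}}\ (u_t-u_{t+1}).
$$

Therefore

$$
\frac{\partial H}{\partial\xi_w}=\sqrt{p(w)}\Big[\lambda(u_t-u_{t+1})\mathbf 1_{t<T}+\lambda(u_t-u_{t-1})\mathbf 1_{t>1}+\mu u_t-\mathbf 1_{t=1}\Big].
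$$

Let $q\in(0,1)$ solve $q+1/q=2+\mu/\lambda$. All brackets vanish when $u_t$ is a suitable positive multiple of $q^t+q^{2T+1-t}$. This identifies the minimizer $\xi^*$, and $\|\xi^*\|^2=\sum_tu_t^2$. The inequality $2\cosh s\ge2+s^2$ gives

$$
q\ge e^{-\sqrt{\mu/\lambda}} . \tag{11}
$$

Summing the brackets over $t$ gives $\mu\sum_tu_t=1$. Thus

$$
H(0)-H(\xi^*)=\frac{u_1}2=\frac\mu2\,u_1\sum_tu_t .
$$

As $T\to\infty$, the ratio $u_t/u_1$ tends to $q^{t-1}$ and is bounded by $2q^{t-1}$. So for each fixed $t_0$,

$$
\frac{H(0)-H(\xi^*)}{\mu\|\xi^*\|^2}\to\frac{1+q}2<1,\qquad \frac{\sum_{t\ge t_0}u_t^2}{\|\xi^*\|^2}\to q^{2(t_0-1)}. \tag{12}
$$

**Proof of step 2.** Let $b=\lceil12Q/m'\rceil$. Since $Q\ge m'/2$, we have $b\le14Q/m'$. Choose a positive integer $\ell\le C\gamma^{-1}\log(e/\gamma)$ such that

$$
e(\ell+1)e^{-\gamma\ell/2}\le1/8,
$$

and put $t_0=\ell b$.

Fix a list of at most $Q$ pairs. Suppose that a connected component has $\bar m$ edges and that $\bar Q$ entries of the list belong to it. Call the component *light* if $\bar Q/\bar m\le4Q/m'$. Light components contain at least $3/4$ of the edges of $E'$, and the walk never leaves its component. It is enough to show that, in a light component, the walk is a subsequence with probability at most $1/4$.

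If $\bar m=1$, then $\bar Q<t_0$ and the probability is zero. Otherwise, cut the entries belonging to the component into consecutive pieces of length at most $\lfloor\bar m/2\rfloor$. Since $\lfloor\bar m/2\rfloor\ge\bar m/3$, $b$ pieces suffice. Let $S_1,\dots,S_b$ be their sets of edges, some possibly empty. Each contains at most half of the edges of the component.

Consider functions on these edges, with the inner product given by the uniform probability measure. Let $\Pi_C$, $\Pi_R$ and $\Pi_0$ be the orthogonal projections that average over columns, over rows and over the whole component. The transition operator of the walk is $P=\Pi_C\Pi_R$.

The nonzero singular values of $P$ are those of the matrix in Section 4.1, and $P\Pi_0=\Pi_0P=\Pi_0$. Hence $\|P-\gamma\Pi_0\|\le1-\gamma$.

Let $I_a$ denote multiplication by the indicator of $S_a$. Then $\|I_a\Pi_0I_{a'}\|\le1/2$, so

$$
\|I_aPI_{a'}\|\le1-\gamma/2 .
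$$

For any indices $a_1,\dots,a_{t_0}$, it follows that

$$
\Pr[e_t\in S_{a_t}\text{ for all }t\le t_0]=\langle\mathbf 1,I_{a_1}PI_{a_2}\cdots PI_{a_{t_0}}\mathbf 1\rangle\le(1-\gamma/2)^{t_0-1}.
$$

If the walk is a subsequence of the list, this event holds for some nondecreasing sequence of indices. There are at most $\binom{t_0+b}{b}\le(e(\ell+1))^b$ such sequences. The total probability is at most

$$
e^{\gamma/2}\big(e(\ell+1)e^{-\gamma\ell/2}\big)^b\le1/4 .
$$

**Proof of step 3.** Let $N$ be the number of words of length at most $T$, and let $\eta>0$ be small. In steps 3 to 5, constants in $O(\cdot)$ may depend on $E',T,\lambda,\mu$. They do not depend on $\eta$ or on the block dimension $M$.

For each word, draw an independent Gaussian vector $g_w\sim\mathcal N(0,I_M/M)$ in block $j(w)$. Put

$$
\xi_w(x)=\langle g_w,x_{j(w)}\rangle .
$$

For large $M$, the following event has probability at least $0.95$:

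$$
\text{the Gram matrix of the vectors }U_{j(w)}g_w\text{ is within }\eta\text{ of }I_N\text{ in operator norm.} \tag{13}
$$

Let $x_{[i]}$ collect the blocks adjacent to $i$ in $E'$, and let

$$
\sigma_i(x)=\eta\sqrt{1+\|x_{[i]}\|^2}.
$$

Define $h=\frac\mu2\|x\|^2$ and

$$
f_i(x)=\frac\lambda2\sum_w\big(|a_{w,i}(\xi(x))|-\sigma_i(x)\big)_+^2-\frac1{\sqrt{m'}}\sum_{j:(i,j)\in E'}\xi_{(i,j)}(x)+\frac{\sqrt\eta}2\|x_{[i]}\|^2. \tag{14}
$$

Rows that do not meet $E'$ have $f_i=0$. The flat region of each link grows with $\|x_{[i]}\|$, which will let us handle unbounded queries.

Assume (13). Restrict one link to a line with a unit direction supported on the blocks of $x_{[i]}$. On this line, write $a$ for the affine function $a_{w,i}(\xi(x))$ and $\sigma$ for $\sigma_i(x)$.

The function $\frac12(|a|-\sigma)_+^2$ has a locally Lipschitz derivative. Almost everywhere, its second derivative is

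$$
\mathbf 1_{|a|>\sigma}\,\big(\operatorname{sign}(a)\,a'-\sigma'\big)^2-(|a|-\sigma)_+\,\sigma'' .
$$

We have

$$
|a'|=O(1),\qquad |a|=O(\|x_{[i]}\|),\qquad |\sigma'|\le\eta,\qquad 0\le\sigma''\le\frac{\eta}{\sqrt{1+\|x_{[i]}\|^2}} .
$$

So the second derivative lies between $-O(\eta)$ and $(a')^2+O(\eta)$.

For small $\eta$, the last term of (14) therefore makes $f_i$ convex. By (10) and (13), its block constants are at most $\frac45L+O(\sqrt\eta)\le L$. Thus Assumption 1 holds.

Let $\bar x=\sum_w\xi_w^*U_{j(w)}g_w$. By (13),

$$
\xi(\bar x)=\xi^*+O(\eta),\qquad \|\bar x\|^2=\|\xi^*\|^2+O(\eta).
$$

At $\bar x$, the thresholds in (14) change values and gradients by $O(\eta)$. Since $\nabla H(\xi^*)=0$, we get $\|\nabla F(\bar x)\|=O(\sqrt\eta)$. Strong convexity gives $\|x^*-\bar x\|=O(\sqrt\eta)$ and $F(\bar x)-F(x^*)=O(\eta)$. Consequently,

$$
\xi(x^*)=\xi^*+O(\sqrt\eta),\qquad \|x^*\|=\|\xi^*\|+O(\sqrt\eta),\qquad \Delta_0=H(0)-H(\xi^*)+O(\sqrt\eta). \tag{15}
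$$

**Proof of step 4.** Fix the algorithm's random seed. Call a word *exposed* once it is a subsequence of the pairs queried so far. Every extension of an unexposed word is unexposed.

We first run the algorithm against a simulated oracle. For a query $(i,j,x)$, this oracle answers from (14), but omits every link $a_{w,i}$ whose word $w$ was unexposed before the query.

A retained link involves at most two directions in block $j$, namely $g_w$ and $g_{w\cdot(i,j)}$. The linear term involves only $g_{(i,j)}$. All of these are exposed after the query. So the simulated answer is determined by the query and the following data:

- the numbers $\xi_w(x)$ for all words $w$;
- the vectors $g_w$ of the words exposed after the query.

Disclose these data after each query, and regard the output as one more submitted point. While $w$ is unexposed, $g_w$ is observed only through inner products with block $j(w)$ of the submitted points.

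Orthonormalize these blocks in order, up to and including the query that exposes $w$, if there is one. Each new direction is determined by earlier data. Given those data, the part of $g_w$ orthogonal to the previous directions is still an isotropic Gaussian. Hence each new coefficient is conditionally $\mathcal N(0,1/M)$.

The projection of $g_w$ onto these directions therefore has expected squared norm at most $(Q+1)/M$. Choose $M\ge20N^3(Q+1)/\eta^2$. By Markov's inequality and a union bound, with probability at least $0.95$,

$$
|\xi_w(x)|\le\frac\eta N\|x_{j(w)}\|\quad\text{whenever }x\text{ is submitted while }w\text{ is unexposed.} \tag{16}
$$

On this event, each omitted link involves at most $N$ unexposed words, with coefficients of absolute value at most $1$. Therefore

$$
|a_{w,i}(\xi(x))|\le\eta\|x_{[i]}\|<\sigma_i(x).
$$

The omitted terms of (14) thus vanish in a neighborhood of the query. All simulated answers are correct, and by induction the true run equals the simulated run.

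Events (13) and (16) hold together with probability at least $0.9$ over the directions and the seed. We can therefore fix directions satisfying (13) for which the true run satisfies (16) with probability at least $0.9$ over the seed.

**Proof of step 5.** If the prefix of length $t_0$ of a word is unexposed, so is the word. By step 2 and (12), we can fix $T$ so large that, for every list of at most $Q$ pairs,

$$
\sum_{w\text{ unexposed}}(\xi_w^*)^2\ge\frac9{16}\sum_{t\ge t_0}u_t^2\ge\alpha\|\xi^*\|^2,\qquad \alpha=\frac12q^{2t_0}. \tag{17}
$$

We also take $T$ large enough that the first ratio in (12) is below $1$. Then (15) gives $0<\Delta_0\le\mu\|x^*\|^2$ for small $\eta$.

If $\|\hat x\|>2\|x^*\|$, then $\|\hat x-x^*\|\ge\|x^*\|$. Otherwise, (13) and (15)–(17) give

$$
\sqrt{1+\eta}\,\|\hat x-x^*\|\ge\|\xi(\hat x)-\xi(x^*)\|\ge\sqrt\alpha\,\|x^*\|-O(\sqrt\eta).
$$

For small $\eta$, in both cases,

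$$
\|\hat x-x^*\|^2\ge\tfrac23\,\alpha\|x^*\|^2. \tag{18}
$$

Inserting (11), $\lambda=k'L/5$ and the bound on $t_0$ proves (5). The parameters are chosen in the order $t_0,T,\eta,M$. ∎

### 6.4 Lower Bound on General Patterns

The *volume* of a vertex set is the sum of its degrees. A connected graph has *conductance* at least $\beta$ if every set $S$ with at most half of the total volume has at least $\beta\operatorname{vol}(S)$ edges leaving it.

Cheeger's inequality (Sinclair and Jerrum, 1989) states that the second largest eigenvalue of the normalized adjacency matrix is then at most $1-\beta^2/2$. In a bipartite graph, the positive eigenvalues are the nonzero singular values of the matrix in Section 4.1. Such a graph therefore has gap $\beta^2/2$.

The next lemma is a standard expander decomposition (see Kannan et al., 2004), combined with the removal of low-degree vertices.

**Lemma 2.** If $m_k>0$, there is a subgraph with at least $m_k/2$ edges, minimum degree at least $k/8$, and gap $1/(128\log_2^2(2m))$.

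*Proof.* Put $\beta=1/(8\log_2(2m))$. Starting from the $k$-core, apply either of the following operations for as long as possible.

- Delete a vertex of degree less than $k/8$, together with its edges.
- In a connected component, find a set $S$ with at most half of its volume and fewer than $\beta\operatorname{vol}(S)$ edges leaving it. Delete those edges.

The core has at most $2m_k/k$ vertices. So operations of the first kind delete at most $m_k/4$ edges in total.

For an operation of the second kind, charge $\beta$ to each edge endpoint in $S$. The volume of the component containing that endpoint at least halves. Each of the $2m_k$ endpoints is therefore charged at most $\log_2(2m)$ times. These operations also delete at most $m_k/4$ edges.

The remaining graph has minimum degree at least $k/8$, and each of its components has conductance at least $\beta$. ∎

**Proof of Theorem 3.** Choose $k$ to maximize $km_k$. Then

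$$
\Phi=\sum_{l=1}^{m}m_l\le km_k\sum_{l=1}^m\frac1l\le km_k(1+\log m).
$$

Take $E'$ from Lemma 2, with $k'=k/8$, and set $L=\Lambda/m'$. The constants then sum to $\Lambda$, and

$$
k'm'\ge\frac{\Phi}{16(1+\log m)} .
$$

For the gap in Lemma 2,

$$
\gamma^{-1}\log(e/\gamma)\sqrt{1+\log m}\le C\log^3(2m).
$$

So for every $Q\ge m/2$, Theorem 2 gives an instance with $\Delta_0\le\mu\|x^*\|^2$ on which, with probability at least $0.9$,

$$
\|\hat x-x^*\|^2\ge\frac13\exp\Big(-CQ\log^3(2m)\sqrt{\frac\mu{\Phi\Lambda}}\Big)\|x^*\|^2. \tag{19}
$$

For SC, we first show that $Q>m/2$. Apply the construction of Section 6.3 with $E'=E$, $k'=1$, $L=\Lambda/m$ and $T=1$. Step 2 is not needed. The words are single edges, all $\xi_w^*$ are equal, and $H(0)-H(\xi^*)=\frac\mu2\|\xi^*\|^2$.

If $Q\le m/2$, the unexposed words carry at least the fraction $\alpha=1/2$ of $\|\xi^*\|^2$. Then (18) gives $\mu\|\hat x-x^*\|^2\ge\Delta_0/3$ with probability at least $0.9$. This contradicts the assumed guarantee.

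We may now apply (19). The guarantee forces

$$
CQ\log^3(2m)\sqrt{\frac{\mu}{\Phi\Lambda}}\ge\log\frac1{3\epsilon}\ge\frac12\log\frac1\epsilon .
$$

Together with $Q>m/2$, this proves the SC claim.

For NC, take $\mu=\Phi\Lambda/(Q^2\log^6(2m))$ in (19), and use $F(\hat x)-F(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$. ∎

**Proof of Corollary 2.** For the complete pattern,

$$
m=nd,\qquad L_{ij}=L_c/n,\qquad \Lambda=dL_c,\qquad \Phi=nd\min(n,d).
$$

Thus $\sqrt{\Phi\Lambda/\mu}=d\sqrt{n\min(n,d)\kappa}$, which is at least $m$ by assumption.

For the upper bound, run AODG with accuracy $\epsilon/4$, and stop it if it would exceed four times its expected query count. By Corollary 1 and Markov's inequality, it succeeds with probability at least $1/2$.

For the lower bound, the instance with $T=1$ above has equal constants and shows that $Q>m/2$. Now apply Theorem 2 with $E'=E$, $k'=\min(n,d)$, $\gamma=1$ and $L=L_c/n$. ∎
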